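# The Learning Rates of Robust Bandits with Imperfect Context: A Complete Classification of Finite Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Under imperfect context, an agent may aim for the best worst-case reward (Type-I robustness) or the best worst-case regret (Type-II robustness). We determine the minimax cost of learning, up to a factor $\log^3T$, in every finite instance of two models. The first is a linear bandit whose true context is revealed after each round, under either objective. In the second, an adversarial context is seen only through signals, and the Type-I objective is Rustichini's regret.

The rate is always $T^{2/(2+H)}$. Here $H$ is either infinite or the largest expected absorption time of a finite Markov chain driven by a fair coin, and every positive such $H$ occurs in both models. Hence the exponents strictly between $1/2$ and $1$ are exactly $2/3,4/7,8/15,\dots$, no exponent lies between $8/17$ and $1/2$, and every rational in $[0,2/5]$ is an exponent. One algorithm attains all these rates. With revealed contexts that cover the defense region, Type-I robustness costs at most $\tilde O(\sqrt T)$, while Type-II robustness still shows the whole spectrum.

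## 1 Introduction

A scheduler picks a datacenter before the workload arrives, and a transmitter picks a rate before it knows the channel. In each case the agent knows only a region that contains the context. Yang and Ren (2021) separated two goals for such an agent. A Type-I robust arm has the largest worst-case reward over the region. A Type-II robust arm has the smallest worst-case regret against an oracle that sees the context. Their guarantee for the first goal is of order $\sqrt T$. Their guarantee for the second is slower, and it assumes that the played context–arm pairs keep returning to every part of the space.

This leaves open what robustness really costs to learn. The Type-II value of an arm depends on the rewards of other arms, so the agent may have to pay for information about arms it never wants to use. The same difficulty affects Type-I robustness if the context is never fully revealed. That is the problem of Rustichini (1999). Its worst-case rate is $T^{2/3}$, and Lattimore (2022) found a finite game with rate $T^{4/7}$. To our knowledge, the set of possible rates was unknown in both settings.

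We determine this set and the rate of each instance. The exponents below $1$ are
$$
\underbrace{\tfrac23,\ \tfrac47,\ \tfrac8{15},\ \dots}_{\text{decreasing to }1/2},\quad \tfrac12,\quad \underbrace{\tfrac8{17},\ \tfrac{16}{35},\ \tfrac{32}{71},\ \dots}_{\text{decreasing to }4/9},\quad \tfrac49,
$$
then a nowhere dense set of rationals between $4/9$ and $2/5$, and then all rationals in $[0,2/5]$.

The following heuristic explains the answer. Detecting a change $\delta$ in a probability of size $v$ takes about $v/\delta^2$ samples. If each sample costs $\gamma$, then a regret budget $R$ cannot detect changes below $\sqrt{\gamma v/R}$. The cost $\gamma$ and the probability $v$ may themselves be tied to other undetectable changes. Writing the three scales as $R^{-h/2}$, $R^{-h'/2}$ and $R^{-h''/2}$ gives
$$h=1+\tfrac12(h'+h'').$$
This is the equation for the expected absorption time of a fair-coin Markov chain. We prove that it is the only mechanism present in a finite instance, and that every finite system of such equations can be realized.

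## 2 Related Work

**Bandits with imperfect context.** Our revealed-context model and its two objectives come from Yang and Ren (2021). Worst-case reward objectives were studied earlier by Bogunovic et al. (2018) and by Kirschner, Bogunovic, Jegelka and Krause (2020). These papers do not classify instances by their rates.

**Partial monitoring.** For ordinary regret, finite games have only the rates $0$, $\sqrt T$, $T^{2/3}$ and $T$ (Bartók et al. 2014; Lattimore and Szepesvári 2019). The same holds, up to logarithms, for linear partial monitoring with finitely many actions (Kirschner, Lattimore and Krause 2020). Rustichini's benchmark is attainable in every finite game. Lugosi, Mannor and Stoltz (2008) gave explicit rates, and Perchet (2011) and Kwon and Perchet (2017) obtained the optimal worst-case rate $T^{2/3}$.

The closest work is Lattimore (2022). It characterizes the asymptotic exponent through an information ratio, which is a supremum over priors, and gives the $T^{4/7}$ example up to subpolynomial factors. The sequence $2/3,4/7,8/15,\dots$ continues that example. We recall it being anticipated there and claim no priority for the sequence itself. We contribute the exact set of exponents, a finite procedure that finds the exponent of a given instance, and bounds that match up to logarithms at every large horizon against adaptive adversaries.

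**Techniques.** Our hardness function is a relative of the constrained decision-estimation coefficient (Foster et al. 2021; Foster, Golowich and Han 2023). The algorithm uses exploration by optimization (Lattimore and Szepesvári 2020; Lattimore and György 2021) with a logarithmic potential, as in Lattimore's analysis. Its deposit step adapts the high-probability device of Lee et al. (2020). The reduction to finitely many mixed arms is the piecewise linearity used by Mannor, Perchet and Stoltz (2014). We prove every statement that we need from these lines of work.

## 3 Problem Formulation

The context set $\mathcal X$ and arm set $\mathcal A$ are finite, and the horizon $T$ is known. We write $\mathcal P(\cdot)$ for the probability simplex. Constants, including those in $O$, $\lesssim$ and $\asymp$, may depend on the instance but not on $T$ or on the budget $R$ introduced below.

### 3.1 Revealed Context

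Pairs $(\hat x_t,x_t)$ are drawn i.i.d. from a known law. The true context $x_t$ lies in a known defense region $\mathcal B(\hat x_t)\subseteq\mathcal X$. The agent sees $\hat x_t$ and selects $a_t$. It then sees $x_t$ and a reward $y_t\in[0,1]$ with conditional mean $f_\theta(x_t,a_t)$. The mean is a known affine function of an unknown parameter $\theta$ in a known polytope $\Theta$. This is the model of Yang and Ren with a linear kernel, finite sets, bounded rewards and stochastic contexts.

The instance has *full coverage* if every $x\in\mathcal B(\hat x)$ has positive probability given $\hat x$. This condition concerns only the environment and places no restriction on the arms played.

### 3.2 Hidden Context

Now the reward function $f:\mathcal X\times\mathcal A\to[0,1]$ is known, and we extend it bilinearly to distributions. An adversary chooses $x_t$ knowing all earlier contexts, arms and signals. The agent simultaneously selects $a_t$. It observes only a signal from a finite alphabet, drawn from a known law $M(\cdot\mid x_t,a_t)$.

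The defense region of $q\in\mathcal P(\mathcal X)$ consists of the distributions that no arm can tell apart from $q$:
$$\mathcal B(q)=\{q'\in\mathcal P(\mathcal X):\ M(\cdot\mid q',a)=M(\cdot\mid q,a)\text{ for all }a\}.$$

## 4 Robustness Objectives

### 4.1 Type-I Robustness

With revealed context, let $MF_t=\max_a\min_{x\in\mathcal B(\hat x_t)}f_\theta(x,a)$. The regret is
$$\sum_{t=1}^T\Big[MF_t-\min_{x\in\mathcal B(\hat x_t)}f_\theta(x,a_t)\Big].\tag{1}$$

With hidden context, let $V(p,q)=\min_{q'\in\mathcal B(q)}f(q',p)$ and $MF(q)=\max_{p\in\mathcal P(\mathcal A)}V(p,q)$. If $\bar q_T$ is the empirical law of the contexts, then Rustichini's regret is
$$T\cdot MF(\bar q_T)-\sum_{t=1}^Tf(x_t,a_t).\tag{2}$$

### 4.2 Type-II Robustness

With revealed context, let $r_\theta(x,a)=\max_bf_\theta(x,b)-f_\theta(x,a)$ and $MR_t=\min_a\max_{x\in\mathcal B(\hat x_t)}r_\theta(x,a)$. The regret is
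$$\sum_{t=1}^T\Big[\max_{x\in\mathcal B(\hat x_t)}r_\theta(x,a_t)-MR_t\Big].\tag{3}$$

Objectives (1) and (3) charge every selected arm for its worst context. They are the robust regret and the excess worst-case regret of Yang and Ren, and they dominate the realized quantities bounded in that paper.

For each objective, $\mathrm{Reg}_T^*$ denotes the infimum over policies of the supremum over environments of the expected regret.

### 4.3 A Common Form for the Objectives

**Definition 1.** A *polyhedral problem* has a polytope $\Theta$, a set $\mathcal U$ of $N$ moves, and a finite observation set. Move $u$ yields observation $o$ with probability $P_u(o\mid\theta)$, which is affine in $\theta$. It has a gap $g_u:\Theta\to[0,1]$, which is continuous and affine on each of finitely many polytopes covering $\Theta$. The *stationary regret* at $\theta$ is $\mathbb E_\theta\sum_tg_{u_t}(\theta)$.

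A *benchmark* $j$ consists of a polytope $Q_j\subseteq\Theta$ and affine functions $\rho_{j,u}$ with $\rho_{j,u}\le g_u$ on $Q_j$. We write $\rho_j(\pi,\theta)=\sum_u\pi(u)\rho_{j,u}(\theta)$.

**Lemma 1.** *Each instance of (1), (2) or (3) gives a polyhedral problem and finitely many benchmarks with the following properties.*

*(a) $\mathrm{Reg}^*_T$ is at least the minimax stationary regret.*

*(b) Every environment induces an adaptively chosen sequence $\theta_t$ and a fixed set $J$ of benchmarks, with $\theta_t\in Q_j$ for all $t$ and all $j\in J$. A policy that draws $u_t\sim\pi_t$ has expected regret $\mathbb E\max_{j\in J}\sum_t\rho_j(\pi_t,\theta_t)$.*

The moves are rules $\hat x\mapsto a$ when the context is revealed, and certain mixed arms when it is hidden. All proofs are in the appendices.

## 5 Robust Bandit Arm Selection

### 5.1 Confusable Sets

Let $D_u(\theta,\theta')=\sum_o\big(\sqrt{P_u(o\mid\theta)}-\sqrt{P_u(o\mid\theta')}\big)^2$ be the squared Hellinger distance. For a nonempty finite set $z\subseteq\Theta$, put
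$$\gamma_u(z)=\max_{\theta\in z}g_u(\theta),\qquad G(z)=\min_u\gamma_u(z).$$

**Definition 2.** The set $z$ is *$R$-confusable* if $D_u(\theta,\theta')\le\gamma_u(z)/R$ for every move $u$ and all $\theta,\theta'\in z$. The *hardness* $\mathcal G(R)$ is the supremum of $G(z)$ over $R$-confusable sets.

**Lemma 2.** *If $z$ is $R$-confusable and $T\,G(z)\ge R>0$, then every policy has stationary regret at least $R/(8N^4)$ at some $\theta\in z$.*

### 5.2 CreditBet: Betting on Benchmarks

#### Algorithm

Suppose there are $m$ benchmarks. The agent keeps a credit for each one and changes the credits by betting on the next observation. For a set $I$ of active benchmarks, the allowed bets are
$$\mathcal Z_I=\Big\{\zeta\in[-1,1]^I:\ \sum_j\zeta_j\ge\sum_j\zeta_j^2\Big\}.$$

**Lemma 3.** *Let $W_j\ge64mR$ for all $j\in I$. There are $\pi\in\mathcal P(\mathcal U)$ and bets $\zeta(u,o)\in\mathcal Z_I$ such that, for all $j\in I$ and $\theta\in Q_j$,*
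$$\rho_j(\pi,\theta)+W_j\sum_{u,o}\pi(u)P_u(o\mid\theta)\,\zeta_j(u,o)\le\mathcal G(R).\tag{4}$$

Minimizing the largest left side of (4) is a convex program in $(\pi,\pi\zeta)$. Its size does not depend on $T$.

> **Algorithm 1: CreditBet.** Input: $T\ge2$ and $R\ge1$.
>
> Set $L=\lceil\log_2T\rceil+1$, $\iota=\ln(mLT)$, $\beta=1/(1280\,mL\iota)$ and $B=64mR/\beta$. Every benchmark starts active, with credit $Y_j=B$ and threshold $K_j=2B$. In each round:
>
> 1. Find $(\pi_t,\zeta)$ satisfying (4) for the active benchmarks, with $W_j=\beta Y_j$. If none is active, use any $\pi_t$.
> 2. Draw $u_t\sim\pi_t$ and observe $o_t$. Multiply each active credit $Y_j$ by $1+\beta\zeta_j(u_t,o_t)$.
> 3. *Loan.* If $Y_j<B$, double $Y_j$.
> 4. *Deposit.* If $Y_j\ge K_j$, halve $Y_j$ and double $K_j$. After its $L$-th deposit, benchmark $j$ becomes inactive.

#### Analysis

**Theorem 4.** *Let the $\theta_t$ be chosen adaptively, with $\theta_t\in Q_j$ for all $t$ and all $j$ in a fixed set $J$. Then CreditBet satisfies*
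$$\mathbb E\max_{j\in J}\sum_{t=1}^T\rho_j(\pi_t,\theta_t)\le T\,\mathcal G(R)+4mLB+1=T\,\mathcal G(R)+O(R\log^3T).$$

**Remark 1.** By Lemma 2 and Theorem 4, the minimax regret is essentially the solution $R$ of $R=T\,\mathcal G(R)$. It remains to find how $\mathcal G$ can decay.

### 5.3 Classification of the Rates

**Definition 3.** A nonempty finite set $S\subset[0,\infty)$ is a *coin set* if every positive $h\in S$ can be written as
$$h=1+\tfrac12(h'+h''),\qquad h',h''\in S,\quad h'\ge h''.$$
Let $\mathcal H$ be the set of maxima of coin sets.

Consider the chain on $S$ that moves from $h$ to $h'$ or $h''$ by a fair coin and stops at $0$. It reaches $0$ from every state, because $h''\le h-1$. Its expected absorption times are therefore the unique solution of the equations above, and they are rational. Conversely, the expected absorption times of any finite absorbing fair-coin chain form a coin set.

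**Proposition 5.** *Every polyhedral problem has a* height *$H\in\mathcal H\cup\{\infty\}$ such that, for all large $R$,*

- *$\mathcal G(R)\asymp R^{-H/2}$ if $H<\infty$;*
- *$\mathcal G(R)=0$ if $H=\infty$.*

*If the data are rational, $H$ can be computed in finitely many steps.*

**Theorem 6 (Classification).** *Take any instance of (1), (2) or (3), and let $H$ be its height. If $H<\infty$, then for all large $T$,*
$$T^{2/(2+H)}\ \lesssim\ \mathrm{Reg}^*_T\ \lesssim\ T^{2/(2+H)}\log^3T.$$
*If $H=\infty$, then $0\le\mathrm{Reg}_T^*\lesssim\log^3T$. CreditBet attains the upper bounds.*

**Theorem 7 (Which heights occur).**

*(a) For Rustichini's regret (2), the set of heights is exactly $(\mathcal H\setminus\{0\})\cup\{\infty\}$. The same is true for the Type-II objective (3) under full coverage.*

*(b) For the Type-I objective (1) under full coverage, $H\ge2$.*

*(c) With revealed context and all mean rewards in $(0,1)$, either $H\le2$ or $H=\infty$. Every $H\in\mathcal H\cap(0,2]$ occurs for (3) with full coverage and all means in $[0.1,0.9]$.*

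**Proposition 8 (Shape of $\mathcal H$).**

*(a) $\mathcal H\cap[0,2]=\{2-2^{1-k}:k\ge0\}\cup\{2\}$.*

*(b) $\mathcal H\cap(2,\frac52]=\{\frac52-2^{-k}:k\ge2\}\cup\{\frac52\}$.*

*(c) $\mathcal H\cap[0,3]$ is nowhere dense.*

*(d) $\mathcal H\cap[3,\infty)$ is the set of all rationals that are at least $3$.*

**Remark 2.** Parts (b) and (c) of Theorem 7 separate the two objectives under ideal data. Type-I robustness never costs more than $\tilde O(\sqrt T)$, while Type-II robustness has infinitely many distinct rates above $\sqrt T$. Exponents strictly between $0$ and $1/2$ need observations that can become rare.

### 5.4 Summary of Main Results

| Height $H$ | Exponent $2/(2+H)$ |
|---|---|
| $0$ | $1$ (only with revealed context lacking full coverage) |
| $2-2^{1-k}$, $k\ge1$ | $2^k/(2^{k+1}-1)$, that is, $2/3,\ 4/7,\ 8/15,\dots$ |
| $2$ | $1/2$ |
| $5/2-2^{-k}$, $k\ge2$ | $8/17,\ 16/35,\ 32/71,\dots$ |
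| $5/2$ | $4/9$ |
| $\mathcal H\cap(5/2,3)$ | a nowhere dense set of rationals in $(2/5,4/9)$ |
| every rational $H\ge3$ | every rational in $(0,2/5]$ |
| $\infty$ | $0$ (at most polylogarithmic regret) |

## 6 Instances with a Prescribed Rate

Fix a coin set $S$ with maximum $H>0$, and fix $h'\ge h''$ for each $h\in S_+=S\setminus\{0\}$. We build a Type-II instance of height $H$.

The parameter is $\theta=(\theta_h^+,\theta_h^-)_{h\in S_+}$, with all coordinates in $[0,1]$. Put $s_h=\theta_h^++\theta_h^-$ and $s_0=1$. There are two main arms $+$ and $-$, a probe arm $h$ for each $h\in S_+$, and a reference arm $*$. Define
$$A_\pm=\max_{h\in S_+}(2\theta_h^\pm-\theta_h^\mp),\qquad \psi_\pm=\max(A_\pm,0)+A_\mp,\qquad \psi_h=A_++A_-+s_{h'}.$$
Each $\psi_a$ is a maximum of finitely many affine functions $\ell$ with $|\ell|\le6$, which we call its pieces.

There is a single defense region, containing all the contexts below. The true context is uniform on it.

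| Contexts | Mean rewards |
|---|---|
| One for each arm $a\ne*$ and each piece $\ell$ of $\psi_a$ | arm $*$: $0.7+\ell(\theta)/60$; arm $a$: $0.2$; others: $0.5$ |
| One further context | arm $*$: $0.1$; others: $0.9$ |
| Three for each probe $h$ | probe $h$: $s_{h''}/10$, $(s_{h''}+\theta_h^+)/10$ and $(s_{h''}+\theta_h^-)/10$, respectively; others: $0.3$ |

The main arms reveal nothing about $\theta$. Probe $h$ measures $\theta_h^\pm$, at a cost set by $s_{h'}$ and with a variance set by $s_{h''}$. For example, $S=\{0,1,\frac32\}$ gives rate $T^{4/7}$ with five arms, and $S=\{0,2,4\}$ gives rate $T^{1/3}$ with five arms. Appendix D proves this and converts each instance into a hidden-context game.

## 7 Conclusion

In the finite models studied here, the cost of learning robust arms is governed by the absorption times of fair-coin chains. This gives the rate of every instance and the exact set of rates.

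The results have the following limits. The constants and the size of the convex program can be exponential in the size of the instance. The general lower bound for (2) uses an adaptive adversary, although i.i.d. contexts suffice in the games we construct. Those games use random signals. Theorem 6 also covers deterministic signals, but we do not determine which heights occur in that subclass.

## Appendix A: Proofs Related to the Reduction and the Lower Bound

### Proof of Lemma 1

**Revealed context.** The agent can replace $y_t$ by a Bernoulli variable with mean $y_t$, and Bernoulli rewards are admissible. So we may assume that rewards are Bernoulli.

Let the moves be the maps $u:\hat x\mapsto a$, and let the observation be $(\hat x,x,y)$. Let $g_u(\theta)$ be the expectation over $\hat x$ of the summand in (1) or (3) with $a_t=u(\hat x)$. This is a polyhedral problem.

Any policy can draw its response to every possible $\hat x_t$ before seeing $\hat x_t$. Its expected regret is therefore its stationary regret, which gives (a). For (b), cover $\Theta$ by polytopes $Q_j$ on which all gaps are affine, and let $\rho_{j,u}=g_u$ on $Q_j$. Take $\theta_t=\theta$, and take $J=\{j\}$ for some $j$ with $\theta\in Q_j$.

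**Hidden context.** We first find a finite set $\mathcal U\subset\mathcal P(\mathcal A)$, containing the pure arms, such that every $p$ is a convex combination $\sum_u\mu_u(p)u$ with
$$V(p,q)=\sum_u\mu_u(p)V(u,q)\quad\text{for all }q.\tag{5}$$

View $M$ as a matrix with one column per context, so that $\mathcal B(q)=\{q'\ge0:Mq'=Mq\}$. Consider an edge of this polytope whose interior points have support $X$. Its direction spans the space $\{e:Me=0,\ \operatorname{supp}e\subseteq X\}$. Hence only finitely many edge directions $e$ occur, over all $q$.

Cut $\mathcal P(\mathcal A)$ into closed cells by the hyperplanes $f(e,p)=0$. Fix a cell and $q$, and take a vertex of $\mathcal B(q)$ that minimizes $f(\cdot,p)$ for some $p$ in the relative interior of the cell. Optimality means $f(e,p)\ge0$ for all edges $e$ leaving that vertex. These inequalities hold on the whole cell, so $V(\cdot,q)$ is affine there. The vertices of all the cells therefore satisfy (5). In what follows, $\mathcal U$ may be any finite set with the stated properties.

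Take $\Theta=\mathcal P(\mathcal X)$. Move $u$ draws an arm from $u$ and observes the arm and the signal. Its gap is $g_u(q)=MF(q)-V(u,q)$. By linear programming duality, $V(u,\cdot)$ is a maximum of finitely many linear functions. By (5), $MF=\max_uV(u,\cdot)$. So $MF=\max_j\ell_j$ for finitely many linear functions $\ell_j$, and the problem is polyhedral.

For (b), take $Q_j=\Theta$ and $\rho_{j,u}(q)=\ell_j(q)-f(q,u)$, which is at most $g_u(q)$. Let $J$ contain all benchmarks, and let $\theta_t$ be the point mass at $x_t$. Then (2) equals $\max_j\sum_t\ell_j(\theta_t)-\sum_tf(x_t,a_t)$. Taking expectations gives (b).

For (a), Kuhn's theorem lets us assume that the policy draws $a_t$ from a distribution $p_t$ determined by the earlier arms and signals. Fix $q$. Let the adversary draw $x_t$ from a minimizer of $f(\cdot,p_t)$ over $\mathcal B(q)$. The signals then have the same conditional laws as under $q$. Also $\mathbb E\bar q_T\in\mathcal B(q)$, so convexity gives $\mathbb E\,MF(\bar q_T)\ge MF(q)$. The expected regret is at least
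$$\mathbb E\sum_t\big[MF(q)-V(p_t,q)\big]=\mathbb E\sum_t\sum_u\mu_u(p_t)g_u(q).$$
This is the stationary regret at $q$ of the policy that draws $u_t\sim\mu(p_t)$. ∎

### Proof of Lemma 2

Write $\gamma_u=\gamma_u(z)$, and let $n_u=\lfloor R/(4N^3\gamma_u)\rfloor$. Draw the first $n_u$ observations of each move $u$ in advance.

Squared Hellinger distance is subadditive over independent samples. Under any two parameters in $z$, the laws of these samples are therefore at squared Hellinger distance at most $\sum_un_u\gamma_u/R\le1/(4N^2)$. Their total variation distance is at most $1/(2N)$.

Since $\gamma_u\ge R/T$, we have $\sum_un_u<T$. Let $U$ be the first move $u$ to be selected for the $(n_u+1)$-th time. It is a function of the samples drawn in advance and of the policy's own randomness.

Under one fixed parameter in $z$, some $u$ has $\Pr(U=u)\ge1/N$. Hence $\Pr(U=u)\ge1/(2N)$ under every parameter in $z$. At a parameter with $g_u=\gamma_u$, the regret is at least $(n_u+1)\gamma_u/(2N)\ge R/(8N^4)$. ∎

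## Appendix B: Proofs Related to CreditBet

### Proof of Lemma 3

Put $\xi(u,o)=\pi(u)\zeta(u,o)$. The admissible pairs $(\pi,\xi)$ form a compact convex set. The left side of (4) is linear in $(\pi,\xi)$ and affine in $\theta$, so it is enough to check (4) at the vertices of the $Q_j$.

By the minimax theorem, it suffices to treat the following situation. Weights $\lambda\in\mathcal P(I)$ and points $\theta^j\in Q_j$ are given, and we need one move $u$ and bets $\zeta(o)\in\mathcal Z_I$ with
$$\sum_j\lambda_j\rho_{j,u}(\theta^j)+\sum_o\sum_j\lambda_jW_jP_u(o\mid\theta^j)\zeta_j(o)\le\mathcal G(R).\tag{6}$$

Let $z=\{\theta^j:j\in I\}$. The first sum in (6) is at most $\gamma_u(z)$. If $z$ is $R$-confusable, take $u$ with $\gamma_u(z)=G(z)\le\mathcal G(R)$, and take $\zeta=0$.

Otherwise, for some $u$, two points of $z$ have $D_u>\gamma_u(z)/R$. Choose $j$ with $\lambda_j\ge1/m$. Since $\sqrt{D_u}$ satisfies the triangle inequality, some $k\ne j$ has
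$$D:=D_u(\theta^j,\theta^k)>\gamma_u(z)/(4R).$$
Put $\omega=\lambda_jW_j\ge64R$ and $\omega'=\lambda_kW_k$. For an observation $o$, let $a=\omega P_u(o\mid\theta^j)$ and $b=\omega'P_u(o\mid\theta^k)$. With the convention $0/0=0$, set
$$s=\frac{a-b}{4(a+b)},\qquad\zeta_j(o)=2s^2-s,\qquad\zeta_k(o)=2s^2+s,$$
and set the other coordinates to zero. This bet is allowed, since $|s|\le1/4$ and $4s^2\ge2s^2+8s^4$. It contributes
$$-\frac{(a-b)^2}{8(a+b)}\le-\frac18\big(\sqrt a-\sqrt b\big)^2$$
to (6). With $c=1-D/2\in[0,1]$,
$$\sum_o\big(\sqrt a-\sqrt b\big)^2=\omega+\omega'-2c\sqrt{\omega\omega'}\ge\omega(1-c^2)\ge\omega D/2.$$
So the second sum in (6) is at most $-\omega D/16\le-\gamma_u(z)$. The left side of (6) is then at most $0\le\mathcal G(R)$. ∎

### Proof of Theorem 4

At the start and end of every round, $B\le Y_j<K_j\le2^{L+1}B$. In particular $W_j\ge64mR$, so Lemma 3 applies. Write $\zeta_{j,t}$ for the realized bet, with $\zeta_{j,t}=0$ if $j$ is inactive.

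**Step 1: a pathwise bound.** The potential $\sum_j\ln(Y_j/B)$ starts at $0$ and ends at most at $m(L+1)\ln2$. We use the inequality
$$\ln(1+x)\ge x-x^2\qquad(x\ge-1/2).\tag{7}$$
By (7) and the definition of $\mathcal Z_I$, the bets of round $t$ raise the potential by at least $\frac\beta2\sum_j\zeta_{j,t}^2$. A loan raises it by $\ln2$. A deposit lowers it by $\ln2$, and there are at most $mL$ deposits. Therefore
$$\#\{\text{loans}\}\le3mL,\qquad\sum_{t,j}\zeta_{j,t}^2\le5mL/\beta.\tag{8}$$

**Step 2: concentration.** Fix $j$. Let $X_t=\beta Y_j\zeta_{j,t}$, where $Y_j$ is the credit at the start of round $t$. Let $\mathbb E_t$ condition on the past and on $\theta_t$.

For $0\le s<L$, phase $s$ consists of the rounds that start after exactly $s$ deposits of $j$. In this phase the threshold is $K=2^{s+1}B$. Put $\eta=16\iota/K$, so that $\eta|X_t|\le1/2$. By (7),
$$\mathbb E_t\exp(\eta X_t-\eta^2X_t^2)\le1+\eta\,\mathbb E_tX_t\le\exp(\eta\,\mathbb E_tX_t).$$
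Whether a round belongs to the phase is known before it is played. Markov's inequality for the resulting supermartingale and (8) show that, with probability at least $1-e^{-\iota}$,
$$\sum_{t\in\text{phase }s}(X_t-\mathbb E_tX_t)\le\eta\cdot5mL\beta K^2+\frac\iota\eta=\frac K8=2^{s-2}B.$$
By a union bound, this holds for all $j$ and $s$ with probability at least $1-1/T$.

**Step 3: accounting.** Work on that event, and suppose that $j\in J$ makes $n\le L$ deposits in total. The deposits remove at least $(2^n-1)B$ from its credit. Each loan adds less than $B$, and the final credit is at least the initial one. Hence
$$-\sum_tX_t\le3mLB-(2^n-1)B.$$
The deviations in Step 2 total at most $2^{n-1}B$. By (4), $\rho_j(\pi_t,\theta_t)\le\mathcal G(R)-\mathbb E_tX_t$ while $j$ is active. So
$$\sum_{t:\ j\text{ active}}\rho_j(\pi_t,\theta_t)\le T\,\mathcal G(R)+(3mL+1)B-2^{n-1}B.$$
If $j$ becomes inactive, then $n=L$, and the remaining rounds add at most $T\le2^{L-1}B$. In either case the full sum is at most $T\mathcal G(R)+4mLB$. The failure event adds at most $1$ to the expectation. ∎

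## Appendix C: Proofs Related to the Classification

### Proof of Proposition 5

Keeping one maximizer of each $g_u$ preserves every $\gamma_u(z)$ and preserves confusability. So we may regard $z$ as a point of $\Theta^N$.

Let $i=(u,o)$ range over the pairs for which $P_u(o\mid\cdot)$ is not identically zero. Put $\gamma_i=\gamma_u$ and
$$v_i(z)=\max_{\theta\in z}P_u(o\mid\theta),\qquad\delta_i(z)=v_i(z)-\min_{\theta\in z}P_u(o\mid\theta),\qquad w_i=v_i+G.$$

**Step 1: an equivalent constraint.** The squared range of $\sqrt{P_u(o\mid\cdot)}$ over $z$ lies between $\delta_i^2/(4v_i)$ and $\delta_i^2/v_i$. Hence an $R$-confusable $z$ satisfies
$$\delta_i^2\le4\gamma_iv_i/R\le4\gamma_iw_i/R\quad\text{for all }i.\tag{9}$$

Conversely, suppose that $G(z)>0$ and $\delta_i^2\lesssim\gamma_iw_i/R$ for all $i$. Fix $\theta^\circ$ in the relative interior of $\Theta$. All the probabilities under consideration are positive there. Form $z'$ by replacing each $\theta\in z$ with $(1-s)\theta+s\theta^\circ$, where $s=c_0G(z)$.

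The gaps are Lipschitz. For a small constant $c_0\le1/2$, each therefore changes by at most $G(z)/2$, so $\gamma_u(z')\ge\gamma_u(z)/2$. Also $\delta_i(z')\le\delta_i(z)$ and $v_i(z')\gtrsim w_i(z)$. Thus $z'$ is $cR$-confusable for a constant $c>0$, and $G(z')\ge G(z)/2$.

**Step 2: a finite system.** Cover $\Theta^N$ by finitely many simplices on which all the functions $\gamma_u,G,\delta_i,w_i$ are affine. These functions are nonnegative. Fix one simplex. For a labeling $\tau$ of its vertices $\nu$ by numbers in $[0,\infty]$, and for one of these functions $\varphi$, define
$$\tau[\varphi]=\min\{\tau_\nu:\varphi(\nu)>0\},\qquad\min\emptyset=\infty.$$
Consider the system
$$\tau[\delta_i]\ge1+\tfrac12\big(\tau[\gamma_i]+\tau[w_i]\big)\quad\text{for all }i.\tag{10}$$
It says that $\tau\ge\Psi(\tau)$, where
$$\Psi_\nu(\tau)=\max_{i:\ \delta_i(\nu)>0}\Big\{1+\tfrac12\big(\tau[\gamma_i]+\tau[w_i]\big)\Big\},\qquad\max\emptyset=0.$$
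The map $\Psi$ is monotone. By the Knaster–Tarski theorem, (10) has a least solution $\tau^*$, and $\tau^*=\Psi(\tau^*)$. **Define $H$ as the minimum of $\tau^*[G]$ over all the simplices.**

If $z$ has barycentric coordinates $\alpha_\nu$ in its simplex, then
$$\varphi(z)\asymp\alpha[\varphi]:=\max\{\alpha_\nu:\varphi(\nu)>0\},\tag{11}$$
with constants that do not depend on $z$.

**Step 3: upper bound on $\mathcal G$.** Let $z$ be $R$-confusable. By (9) and (11), there is a constant $C$ with $\alpha[\delta_i]^2\le(C/R)\,\alpha[\gamma_i]\,\alpha[w_i]$ for all $i$. For $R>C$, define $\tau$ by $\alpha_\nu=(C/R)^{\tau_\nu/2}$. Then $\tau$ solves (10), so $\tau[G]\ge H$. By (11), $G(z)\lesssim(C/R)^{H/2}$. If $H=\infty$, this says that $G(z)=0$.

**Step 4: lower bound on $\mathcal G$.** Let $H<\infty$, and work in a simplex with $\tau^*[G]=H$. The smallest entry of $\tau^*$ is finite. It must be $0$, because a positive entry of a fixed point of $\Psi$ is at least one more than the smallest entry.

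For $R>1$, take $\alpha_\nu$ proportional to $R^{-\tau^*_\nu/2}$. The normalizing sum lies between $1$ and the number of vertices. By (10) and (11), the resulting $z$ has $\delta_i^2\lesssim\gamma_iw_i/R$ and $G(z)\gtrsim R^{-H/2}$. Step 1 now gives $\mathcal G(R)\gtrsim R^{-H/2}$.

**Step 5: $H\in\mathcal H$.** In the same simplex, let $S=\{\tau^*_\nu:\tau^*_\nu\le H\}$. Its maximum is $H$. Each positive element of $S$ equals $1+\frac12(\tau^*[\gamma_i]+\tau^*[w_i])$ for some $i$. Since $\gamma_i\ge G$ and $w_i\ge G$, both $\tau^*[\gamma_i]$ and $\tau^*[w_i]$ are at most $\tau^*[G]=H$. They therefore belong to $S$, and $S$ is a coin set.

**Step 6: computation.** Each entry of $\tau^*$ is $0$, $\infty$, or one plus the average of two finite entries. As noted after Definition 3, these equations determine the finite entries uniquely. Enumerate all such patterns, solve those with a unique solution, and keep the nonnegative solutions of (10). The least of them is $\tau^*$. ∎

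### Proof of Theorem 6

Let $H<\infty$. For the lower bound, take $R=cT^{2/(2+H)}$ with a small constant $c$. For large $T$, Proposition 5 gives an $R$-confusable $z$ with $T\,G(z)\ge R$. Apply Lemmas 2 and 1(a). For the upper bound, apply Theorem 4 and Lemma 1(b) with $R=T^{2/(2+H)}$.

If $H=\infty$, apply Theorem 4 with a constant $R$ for which $\mathcal G(R)=0$. Nonnegativity follows from Lemma 1(a). ∎

### Proof of Proposition 8

**(a)** Positive elements of a coin set are at least $1$. If $0<h<2$, then $h'+h''<2$, so $h''=0$ and $h'=2h-2<h$. Induction over the finite set gives the following fact:

$$\text{every element below }2\text{ of any coin set has the form }2-2^{1-k}.\tag{12}$$

The initial segments of this sequence are coin sets, and so is $\{0,2\}$.

**(b)** Let $h\in(2,\frac52)$ be the maximum of a coin set. If $h''=0$, then $h'=2h-2>h$, which is impossible. If $h''\ge\frac32$, then $h\ge\frac52$. So (12) forces $h''=1$ and $h'=2h-3\in(1,2)$. Applying (12) to $h'$ gives $h=\frac52-2^{-k}$ with $k\ge2$.

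Each such value is obtained by appending it to the segment from (a) that ends at $2-2^{1-k}$. The set $\{0,1,2,\frac52\}$ gives $\frac52$.

**(c)** Fix $t<3$, and let $E$ be the union of all coin sets with maximum at most $t$. We claim that every dyadic rational $p$ has a left neighborhood $(p-\eta,p)$ in which $E$ is nowhere dense. This is clear for $p\ge3$, and it follows from (12) for $p\le2$. In particular it holds for all integers.

Let $p\in(2,3)$ have denominator $2^n$, and use induction on $n$. If $h\in E\cap(p-\eta,p)$, then $h''\le h-1<2-2^{-n}$. By (12), $h''$ is one of finitely many multiples of $2^{1-n}$. Moreover $h'\in E\cap(p'-2\eta,p')$, where $p'=2p-2-h''$ is also a multiple of $2^{1-n}$. For small $\eta$, the set $E\cap(p-\eta,p)$ thus lies in a finite union of affine images of nowhere dense sets. This proves the claim.

The dyadic rationals are dense, so $E$ is dense in no interval. Since $E\supseteq\mathcal H\cap[0,t]$ and $t<3$ was arbitrary, (c) follows.

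**(d)** Let $t\in[0,1)$ be rational. Its orbit $\Omega$ under $x\mapsto2x\bmod1$ is finite. The set $\{0,1\}\cup(2+\Omega)$ is a coin set, because
$$2+x=1+\tfrac12\Big(\big(2+(2x\bmod1)\big)+\lfloor2x\rfloor\Big).$$
All its elements are below $3$. Using $h+1=1+\frac12(h+h)$, we can append $3+t,4+t,\dots$ and stop at any term. Conversely, every element of $\mathcal H$ is rational. ∎

## Appendix D: Proof of Theorem 7

### The instance of Section 6 has height $H$

The worst-case regret of an arm $a\ne*$ is $\Lambda_a=0.5+\psi_a/60\in[0.4,0.6]$, since its regret is at most $0.3$ outside its own contexts in the first row. The worst-case regret of the reference arm is $\Lambda_*=0.8$.

Since $A_++A_-\ge0$, at least one of $A_\pm$ is nonnegative. Hence $\min_a\psi_a=A_++A_-$, and the gaps are
$$g_\pm=\tfrac1{60}\max\Big\{0,\ \min_h(\theta_h^\mp-2\theta_h^\pm)\Big\},\qquad g_h=\frac{s_{h'}}{60},\qquad g_*\ge0.2.$$

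**Lower bound on $\mathcal G$.** Let $R\ge1$, and put $x_h=R^{-h/2}$ for $h\in S$. Then $x_h^2=x_{h'}x_{h''}/R$ for $h\in S_+$. Let $z$ consist of the parameter with $(\theta_h^+,\theta_h^-)=(x_h,0)$ for all $h$ and the parameter with $(0,x_h)$ for all $h$. Both have $s_h=x_h$, and $G(z)=R^{-H/2}/60$. Between these two parameters:

- the main arms have $D_\pm=0$;
- the reference arm has $D_*\lesssim\max_{h\in S_+}x_h^2\le1/R$;
- probe $h$ has $D_h\lesssim x_h^2/x_{h''}=x_{h'}/R\lesssim\gamma_h(z)/R$.

So $z$ is $cR$-confusable for a constant $c>0$, and $\mathcal G(R)\gtrsim R^{-H/2}$.

**Upper bound on $\mathcal G$.** Let $z$ be $R$-confusable with $G(z)>0$. Now put $x_h=\max_{\theta\in z}s_h(\theta)$, so that $x_0=1$. Since $\gamma_-(z)>0$, some $\theta\in z$ has $\theta_h^+>2\theta_h^-$ for all $h$. Since $\gamma_+(z)>0$, another point of $z$ satisfies the mirrored inequalities.

Let $e_h$ be the larger of the ranges of the two coordinates $\theta_h^\pm$ over $z$. The difference $\theta_h^+-\theta_h^-$ is at least $s_h(\theta)/3$ at the first point and is negative at the second. Hence $s_h(\theta)\le6e_h$, and so $x_h\le8e_h$.

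Each of $\theta_h^\pm$ is ten times the difference of two of the means of probe $h$ in the third row of the table. Apply the first inequality in (9) to a reward of $1$ in those three contexts. This gives
$$x_h^2\le\varepsilon\,x_{h'}\max(x_{h''},x_h),\qquad\varepsilon=C/R,\tag{13}$$
for a constant $C$. Take $R>C$. Let $\kappa=\max_{h\in S}x_h\varepsilon^{-h/2}\ge1$, and let $h$ be the smallest maximizer. Suppose that $h>0$.

- If $x_{h''}\ge x_h$, then (13) gives $\kappa^2\le(x_{h'}\varepsilon^{-h'/2})(x_{h''}\varepsilon^{-h''/2})$. So $h''<h$ is also a maximizer, a contradiction.
- Otherwise $x_h\le\varepsilon x_{h'}$. Since $h\le h'+1$, this gives $\kappa\le\varepsilon^{1/2}\kappa$, again a contradiction.

Hence $h=0$ and $\kappa=1$. It follows that $G(z)\le\gamma_-(z)\le x_H/60\lesssim R^{-H/2}$. The instance therefore has height $H$.

### Conversion to a hidden-context game

The functions $V_a=|\mathcal A|^{-1}\sum_{b\ne a}\Lambda_b$ are convex and piecewise affine, with values in $[0,1]$. Therefore
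$$\mathcal K=\{(\theta,y):\ \theta\in\Theta,\ V_a(\theta)\le y_a\le1\text{ for all }a\}$$
is a polytope. Let the contexts of the game be its vertices. At the context $(\theta,y)$, arm $a$ has reward $y_a$ and signal law $P_a(\cdot\mid\theta)$, the observation law of the instance above.

A distribution $q$ on contexts has a barycenter $(\theta(q),y(q))\in\mathcal K$, and every point of $\mathcal K$ is such a barycenter. The signal laws depend only on $\theta(q)$, and those of the probes determine it. Consequently
$$V(p,q)=\sum_ap(a)V_a(\theta(q)),$$
and the same minimizer works for all $p$. So the pure arms satisfy (5), and the adversary in Lemma 1(a) can be i.i.d.

The gap of arm $a$ is $\max_bV_b-V_a=(\Lambda_a-\min_b\Lambda_b)/|\mathcal A|$. The game thus has the same observation laws as the instance, and the same gaps up to a constant factor. Its height is $H$.

### Completing the proof

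**(a)** The two constructions give every positive element of $\mathcal H$. An instance with one arm gives $H=\infty$.

It remains to exclude $H=0$. In that case some vertex $\nu$ in the proof of Proposition 5 has $G(\nu)>0$ and $\tau_\nu^*=0$. Then $\delta_i(\nu)=0$ for all $i$, so all parameters in $\nu$ have the same observation laws. For (2), and for (3) under full coverage, the observation laws determine the gaps. Some move therefore has gap zero at all these parameters, which contradicts $G(\nu)>0$.

**(b)** Let $F_u(\theta)=\mathbb E_{\hat x}\min_{x\in\mathcal B(\hat x)}f_\theta(x,u(\hat x))$, so that $g_u=\max_{u'}F_{u'}-F_u$. Under full coverage, $F_u$ is a Lipschitz function of the observation law of $u$. Hence $|F_u(\theta)-F_u(\theta')|\lesssim\sqrt{D_u(\theta,\theta')}$.

Let $z$ be $R$-confusable, and choose $(u,\theta)\in\mathcal U\times z$ to maximize $F_u(\theta)$. For every $\theta'\in z$,
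$$g_u(\theta')\le F_u(\theta)-F_u(\theta')\lesssim\sqrt{\gamma_u(z)/R}.$$
Thus $G(z)\le\gamma_u(z)\lesssim1/R$, and $H\ge2$.

**(c)** If all means lie in $(0,1)$, then every $w_i$ is positive at every vertex. For $0<H<\infty$, Step 4 of Proposition 5 then gives $\tau^*[w_i]=0$. Step 5 gives $H\le1+H/2$, so $H\le2$.

Conversely, the coin sets in the proof of Proposition 8(a) have $h''=0$ for all $h$. For these sets, every mean in Section 6 lies in $[0.1,0.9]$. ∎
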